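# Two-Armed Adversarial Bandits with a Sublinear Gap: Regret Exponents and the Price of an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-armed bandits with oblivious losses in which, from round $\tau$ on, one arm leads in cumulative loss by at least $ct^\alpha$. For $\alpha=1$, Seldin and Slivkins (2014) obtained polylogarithmic regret without knowing the horizon and without giving up root-$t$ regret in the worst case. We show that for every $\alpha<1$, either of these two requirements rules out polylogarithmic regret. We also find the optimal rates when $c,\alpha,\tau$ are known and $\tau$ is a sufficiently large constant.

For a lead of $c\sqrt t$ and a known horizon $T$, the minimax regret is $T^{\rho}$ up to a factor $O(\sqrt{\ln T})$, where $\rho=2/(2+c^2+\sqrt{4+c^4})$. At $c=1$ the exponent is $(3-\sqrt5)/2$. If the horizon is unknown, the optimal rate is $\sqrt t/\ln t$ for every $c$. For $1/2<\alpha<1$ the two rates are $(\ln T)^{\alpha/(2\alpha-1)}$ and $t^{1-\alpha}$. For a known horizon and $1/2\le\alpha<1$ we further determine the trade-off with worst-case regret, up to logarithmic factors. The lower bounds hold for any number of arms.

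## 1. Introduction

An adversarial bandit problem becomes easier when one arm stays ahead. Seldin & Slivkins (2014) formalized this as the *adversarial regime with a gap*, in which the cumulative lead of one arm grows linearly and the individual losses are otherwise arbitrary. Their EXP3++ algorithm has polylogarithmic regret in this regime (their Theorem 6). It needs no time horizon, and it has root-$t$ regret on every loss sequence.

We ask how far this result extends when the lead is only $ct^\alpha$. With full information the size of the lead would not matter, because following the leader incurs no regret after round $\tau$. With bandit feedback and two arms, the optimal rates are as follows. We assume that $c,\alpha,\tau$ are known and that $\tau$ is a sufficiently large constant. A dagger marks a rate that is determined up to logarithmic factors.

| Lead | Known horizon | Unknown horizon | Known horizon, worst-case regret $O(\sqrt T)$ |
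|---|---|---|---|
| $c\sqrt t$ | $T^{\rho(c)}$ † | $\sqrt t/\ln t$ | $\sqrt T$ |
| $ct^\alpha$, $\frac12<\alpha<1$ | $(\ln T)^{\alpha/(2\alpha-1)}$ | $t^{1-\alpha}$ | $T^{1-\alpha}$ † |

The first column shows that gaps far below linear can be exploited. The exponent $\rho(c)$ is below $1/2$ for every $c>0$, and it takes every value in $(0,1/2)$. The other columns show that each of the two additional properties of EXP3++ costs a polynomial factor for such gaps.

The reason is that information about the leader is cheapest at the start of the game. If the lead is exactly $ct^\alpha$, a sample of the worse arm on round $t$ costs about $t^{\alpha-1}$ and carries about $t^{2\alpha-2}$ units of information. An algorithm that knows $T$ can gather what it needs early. The doubling trick does not recover this advantage, because the assumption on the lead does not survive a restart.

The closest work since Seldin & Slivkins (2014) is that of Pogodin & Lattimore (2019), who improve the logarithmic factors and still assume a linear separation. Wei & Luo (2018) and Zimmert & Seldin (2021) obtain logarithmic regret from gaps that are present on each round or from a self-bounding constraint. A cumulative lead is a weaker assumption than a gap on each round, since it lets the leader be the worse arm for long periods. We know of no earlier minimax rates for sublinear cumulative leads. The impossibility results of Auer & Chiang (2016) and Abbasi-Yadkori et al. (2018) concern other objectives: high-probability regret, adaptive adversaries, and best-arm identification.

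Several of our tools are borrowed. Lattimore (2015) showed that regret $B$ against a favoured arm costs about $T/B$ against the others. Our second phase realizes this trade-off with a potential in the style of INF (Audibert & Bubeck, 2009), and the lower bound in Theorem 4 is a variant of his argument. Our tests and their analysis follow the approach of Wald (1945). Pairs of environments that differ only in the sign of the gap appear, for example, in Bubeck et al. (2013).

## 2. Problem Setting

Losses $\ell_t^a\in[0,1]$, $a\in\{1,2\}$, are fixed before the game. On round $t$ the algorithm plays $A_t$ and sees only $\ell_t^{A_t}$. We write $\lambda_t(a)=\sum_{s\le t}\ell_s^a$ and
$$R(t,a)=\mathbb E\sum_{s\le t}\big(\ell_s^{A_s}-\ell_s^a\big),\qquad R(t)=\max_aR(t,a).$$

**Adversarial regime.** The losses are unrestricted. The supremum of $R(T)$ over all loss sequences is denoted by $R^{\rm adv}(T)$.

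**Adversarial regime with a sublinear gap.** Let $g(t)=ct^\alpha$ with $c>0$ and $0<\alpha<1$. We require an arm $a^*$, called the *leader*, such that
$$\lambda_t(a)-\lambda_t(a^*)\ge g(t)\qquad\text{for }a\ne a^*\text{ and all }\tau\le t\le T.\tag{1}$$
The supremum of $R(T)$ over such sequences is $R^{\rm gap}(T)$. Its infimum over algorithms that know $T$ is $R^*(T)$.

Algorithms know $c,\alpha,\tau$, but not $a^*$. We assume throughout that $\tau\ge\tau_0(c,\alpha)$, a sufficiently large constant. Some such condition is needed, since (1) cannot hold when $g(\tau)>\tau$. Hidden constants may depend on $c,\alpha,\tau$, and $T$ is sufficiently large.

**More arms.** All our lower bounds extend to $K>2$ arms. Given a $K$-armed algorithm, pad the two-armed problem with arms of constant loss 1, which preserves (1). When the algorithm selects a padding arm, play arm 1 and report loss 1. The resulting two-armed algorithm has no larger regret.

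**Notation.** Let $d_t=\ell_t^2-\ell_t^1$ and $G_t=\sum_{s\le t}d_s$. The *signal* of round $t$ is
$$Y_t=(-1)^{A_t}\big(2\ell_t^{A_t}-1\big)\in[-1,1].$$
A *probe* is a round on which the arm is drawn uniformly at random. The signal of a probe has mean $d_t$, and the probe has expected regret $d_t/2$ against arm 1. Hence the total expected regret of the probes is
$$\pm\tfrac12\,\mathbb E\sum_{\text{probes }t}Y_t,\tag{2}$$
with the plus sign against arm 1 and the minus sign against arm 2.

## 3. Main Results

Our algorithms use the subroutine LEAN, which favours one arm while limiting the regret against the other. It is written below for favourite arm 1. To favour arm 2, exchange the arms.

> **Algorithm 1.** LEAN$(n,w)$.
>
> Set $x=w$ and $F=3n+25$. On each of at most $n$ rounds:
> 1. Set $F\leftarrow F-3$ and $p=\frac12\big(1-x/\sqrt{x^2+4F}\big)$.
> 2. Play arm 2 with probability $p$ and arm 1 otherwise. Observe the loss $\ell$.
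> 3. If arm 2 was played, set $x\leftarrow x+\ell/p$. Otherwise set $x\leftarrow x-\ell/(1-p)$.

### Known Horizon, Root-$t$ Gap

> **Algorithm 2.**
>
> 1. Probe on every round and maintain $X_t=c\sum_{s\le t}Y_s/\sqrt s$.
> 2. Stop on the first round $\sigma$ with $|X_\sigma|\ge\ln(T/\sigma)$.
> 3. Run LEAN$(T,T/\sqrt\sigma)$, favouring arm 1 if $X_\sigma\ge0$ and arm 2 otherwise.

**Theorem 1.** *Let $\alpha=1/2$ and let $\rho\in(0,1/2)$ solve $c^2\rho(1-\rho)=1-2\rho$, that is,*
$$\rho=\frac{2}{2+c^2+\sqrt{4+c^4}}.$$
*Algorithm 2 satisfies $R^{\rm gap}(T)=O(T^\rho)$, and $R^*(T)=\Omega\big(T^\rho/\sqrt{\ln T}\big)$.*

To interpret the stopping rule, think of $e^{-|X_t|}$ as the probability of choosing the wrong favourite. Stopping then costs about $\sqrt{Te^{-|X_t|}}$, while probing for another $t$ rounds costs about $\sqrt t$. The algorithm stops when the two costs meet.

### Known Horizon, Other Gaps

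On either side of $\alpha=1/2$ the rate does not depend on $c$.

**Theorem 2.** *If $\alpha<1/2$, then $R^*(T)=\Theta(\sqrt T)$. If $1/2<\alpha<1$, then $R^*(T)=\Theta\big((\ln T)^{\alpha/(2\alpha-1)}\big)$.*

### Unknown Horizon

Next we require one algorithm to serve all horizons.

**Theorem 3.** *Let $f(t)=\sqrt t/\ln t$ if $\alpha=1/2$, and $f(t)=t^{1-\alpha}$ if $1/2<\alpha<1$. There is an algorithm that does not know the horizon and has $R^{\rm gap}(t)=O(f(t))$. There is also a constant $\epsilon_0>0$ such that every algorithm that does not know the horizon satisfies*
$$\limsup_{t\to\infty}R^{\rm gap}(t)/f(t)\ge\epsilon_0 .$$

This lower bound assumes nothing about the algorithm's regret on sequences that violate (1).

### Keeping a Worst-Case Guarantee

Our last result returns to a known horizon and adds a requirement in the adversarial regime.

**Theorem 4.** *Let $\alpha,\beta\in[1/2,1)$ and let the horizon be known. Every algorithm with $R^{\rm adv}(T)=O(T^\beta)$ has*
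$$R^{\rm gap}(T)=\Omega\big(T^{1-\max\{\alpha,\beta\}}\big),$$
*where the constant also depends on the assumed guarantee. Conversely, $R^{\rm adv}(T)=O(T^\beta)$ can be achieved together with*
$$R^{\rm gap}(T)=\begin{cases}O(T^\rho+T^{1-\beta})&\text{if }\alpha=1/2,\\ O(T^{1-\beta})&\text{if }1/2<\alpha\le\beta,\\ O(T^{1-\alpha}\ln^2T)&\text{if }\alpha>\beta.\end{cases}$$

Together with Theorem 1, this determines the optimal exponent for all $\alpha,\beta\in[1/2,1)$ and $c>0$.

## 4. Proofs

We first prove one lemma for the upper bounds and one for the lower bounds, and then treat the theorems in turn. In upper bounds on $R^{\rm gap}$ we assume by symmetry that arm 1 is the leader.

### Tools

We use three standard facts.

* **Hoeffding's lemma** (Hoeffding, 1963). If $Y\in[-1,1]$, then $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{s^2/2}$ for all real $s$.
* **Bernstein's inequality** (Freedman, 1975). Let $M$ be a martingale with $M_0=0$, increments at most $b$, and conditional variances summing to at most $V$. Then $\mathbb P[\max_tM_t\ge z]\le\exp\big(-z^2/(2V+2bz/3)\big)$ for $z>0$.
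* **The Berry–Esseen theorem** (Feller, 1971, XVI.5). Let $\Lambda_j$ be independent with total variance $s^2$. The distribution function of $\sum_j\Lambda_j$ is uniformly within $6s^{-3}\sum_j\mathbb E|\Lambda_j-\mathbb E\Lambda_j|^3$ of the normal one with the same mean and variance.

Let $\Phi(x,F)=\frac12\big(\sqrt{x^2+4F}-x\big)$. Then $\Phi(x,F)\ge\max\{0,-x\}$, and for $A\ge0$,
$$\Phi(x,F+A)-\Phi(x,F)\le\min\big\{\sqrt A,\ A/|x|\big\}.\tag{3}$$

**Lemma 5.** *Run steps 1–3 of LEAN on arbitrary losses from a state $(w,F_0)$. Allow $F$ to be raised between rounds, and assume that $F\ge25$ throughout. Let $D$ be the total increase of $\Phi$ caused by the raises. Then, at every time $t$,*
$$R(t,1)\le\Phi(w,F_0)+\mathbb ED,\qquad R(t,2)\le w+\Phi(w,F_0)+\mathbb ED.$$
*In particular, for $w>0$, LEAN$(n,w)$ has regret at most $28n/w$ against its favourite and at most $w+28n/w$ against the other arm.*

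*Proof.* Let $(x,F)$ be the state after step 1, let $r=\sqrt{x^2+4F}\ge10$, and let $x'$ be the updated value of $x$. Direct computation gives
$$\partial_x\Phi=-p,\qquad p(1-p)=F/r^2,\qquad\partial_x^2\Phi=2F/r^3.$$
Conditionally on the past, $\mathbb E[x'-x]=d_t$ and $\mathbb E(x'-x)^2\le1/(p(1-p))$.

A move of $x$ towards zero comes from the arm of probability at least $1/2$, so it has length at most 2. Therefore, between $x$ and $x'$, we have $\partial_x^2\Phi\le2F/(r-2)^3\le4F/r^3$. By Taylor's theorem,
$$pd_t+\mathbb E\,\Phi(x',F)\le\Phi(x,F)+\frac2r\le\Phi(x,F+3).$$
The last step holds because $\partial_F\Phi\ge(r^2+12)^{-1/2}$ on $[F,F+3]$.

Summing over rounds gives $R(t,1)+\mathbb E\Phi(x_t,F_t)\le\Phi(w,F_0)+\mathbb ED$. The first claim follows from $\Phi\ge0$. The second follows from $\Phi\ge-x$ and $R(t,2)=R(t,1)-\mathbb E[x_t-w]$. Finally, $\Phi(w,3n+25)\le28n/w$ by (3). ∎

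The lower bounds need environments that are noisy and yet satisfy (1) surely. Fix an integer $k\ge1$ and let $u(z)=\max\{0,\frac14-|z-\frac12|\}$. Let $Z_1,Z_2,\dots$ be independent with density $\psi\propto u^{2k}$. Given $\delta_1\ge\dots\ge\delta_N>0$, the two *shift environments* are
$$\ell_t^1=Z_t,\qquad\ell_t^2=Z_t\pm\delta_t.$$
In both of them the better arm leads by exactly $\sum_{s\le t}\delta_s$. Let $R_\pm$ be the expected regret against the better arm after $N$ rounds, so that $R_+=\sum_t\delta_t\,\mathbb P_+[A_t=2]$. Put
$$J=\sum_{t\le N}\delta_t^2\,\mathbb P_+[A_t=2].$$

**Lemma 6.** *Suppose that*
$$\sum_{t\le N}(16k\delta_t)^{2k+1}\le\tfrac18.\tag{4}$$
*For any algorithm, if $R_+\le N\delta_N/4$, then $R_-\ge N\delta_N\,e^{-C_k(J+1)}$, where $C_k$ depends only on $k$.*

*Proof.* By (4) all losses lie in $[0,1]$. Let $E$ be the event that arm 2 is played at most $N/2$ times. Markov's inequality gives $\mathbb P_+[E]\ge1/2$. Define
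$$\zeta_t=\mathbb 1_{\{A_t=2\}}\Big(\sqrt{\psi(Z_t+2\delta_t)/\psi(Z_t)}-1\Big).$$
A change of measure on the observations gives $\mathbb P_-[E]\ge\mathbb E_+\big[\mathbb 1_E\prod_t(1+\zeta_t)^2\big]$.

Since $\sqrt\psi$ is Lipschitz with bounded support,
$$H_t:=\int\Big(\sqrt{\psi(z+2\delta_t)}-\sqrt{\psi(z)}\Big)^2dz=O_k(\delta_t^2).$$
Given the past and $A_t=2$, the variable $\zeta_t$ has mean $-H_t/2$ and second moment at most $H_t$. Split $\sum_t\zeta_t$ into its drift and a martingale. The drift has expected absolute value $O_k(J)$, and the martingale has second moment $O_k(J)$. Hence $U=|\sum_t\zeta_t|+\sum_t\zeta_t^2$ satisfies $\mathbb E_+U\le C(J+1)$, with $C$ depending only on $k$.

If $u(Z_t)\ge4k\delta_t$, then $1+\zeta_t\ge(1-\frac1{2k})^k\ge\frac12$. This condition fails with probability $(16k\delta_t)^{2k+1}$. So, with probability at least $3/4$, all $\zeta_t\ge-1/2$ and $U\le8C(J+1)$.

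For $\zeta\ge-1/2$ we have $\ln(1+\zeta)\ge\zeta-\zeta^2$. Thus $\mathbb P_-[E]\ge\frac14e^{-16C(J+1)}$. On $E$ the regret in the minus environment is at least $N\delta_N/2$. ∎

### Known Horizon, Root-$t$ Gap

*Proof of the upper bound in Theorem 1.* Let $m_t=c\sum_{s\le t}d_s/\sqrt s$. Summation by parts and (1) give
$$m_t=\frac{cG_t}{\sqrt t}+c\sum_{s<t}G_s\Big(\frac1{\sqrt s}-\frac1{\sqrt{s+1}}\Big)\ge\frac{cG_t}{\sqrt t}+\frac{c^2}2\ln t-O(1).$$
By Hoeffding's lemma, $\exp\big(\eta(m_t-X_t)-\frac{\eta^2c^2}2\sum_{s\le t}\frac1s\big)$ is a supermartingale during the probing phase. For both $\eta=\rho$ and $\eta=1-\rho$ we have $\frac{c^2}2\eta(1-\eta)=\frac12-\rho$. Since $\sigma\le T$, optional stopping yields, for both values,
$$\mathbb E\Big[\sigma^{1/2-\rho}\exp\big(\eta cG_\sigma/\sqrt\sigma-\eta X_\sigma\big)\Big]=O(1).\tag{5}$$

The stopping rule ensures that
$$|X_s|\le\ln(T/s)+c+1\qquad\text{for }s\le\sigma.\tag{6}$$
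Taking $\eta=\rho$ in (5) and using (6), we get $\mathbb E\big[\sqrt\sigma\,e^{\rho cG_\sigma/\sqrt\sigma}\big]=O(T^\rho)$. Because $G_\sigma\ge-\tau$ and $e^z\ge z$, both $\mathbb E\sqrt\sigma$ and $\mathbb EG_\sigma$ are $O(T^\rho)$.

Let $W$ be the event that the favourite is arm 2. On $W$ we have $X_\sigma\le-\ln(T/\sigma)$. Taking $\eta=1-\rho$ in (5) gives $\mathbb E[\mathbb 1_W\,T^{1-\rho}/\sqrt\sigma]=O(1)$. By Lemma 5,
$$R(T,1)\le\tfrac12\mathbb EG_\sigma+28\,\mathbb E\sqrt\sigma+\mathbb E\big[\mathbb 1_W\,T/\sqrt\sigma\big]=O(T^\rho).\qquad∎$$

*Proof of the lower bound in Theorem 1.*

**The environments.** Divide the beginning of the game into consecutive blocks of lengths
$$n_j=\max\big\{2,\ \lfloor2j/c^2\rfloor-\lceil3/c^2\rceil-1\big\},$$
and let $t_j=n_1+\dots+n_j$. Then $t_j\sim j^2/c^2$, and $t_{j+1}\le j^2/c^2$ for all large $j$.

Let $v=c^2(1-2\rho)/2>0$. We use the first $M$ blocks, where $M$ is the largest index with $n:=t_M\le T^{1/(1+v)}$. Thus $n=\Theta(T^{1/(1+v)})$, $n\le T/2$, and
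$$\sum_{j\le M}\frac1{n_j}=\frac{c^2}4\ln n+O(1).\tag{7}$$

In each block, independently, choose one special round uniformly at random. Its losses are $(0,1)$ in the plus environment and $(1,0)$ in the minus environment. On every other round of the block, both losses equal a fresh fair bit.

On the remaining $T-n$ rounds use the shift environment of the same sign, with constant $\delta=c/\sqrt n$. As $\delta$ is polynomially small in $T$, condition (4) holds for a large enough constant $k$.

The lead is at least $j$ once $j$ blocks are complete. After round $n$ it grows faster than $g$. So every realization satisfies (1) when $\tau\ge\tau_0$. The leader is never the worse arm, so the first $n$ rounds contribute nonnegative regret.

**The information in the blocks.** Whichever arm is played, the signal of a special round equals the sign of the environment, and every other signal is a fresh uniform sign. The law of $(Y_1,\dots,Y_n)$ therefore does not depend on the algorithm or on its internal randomness. Let $y_j$ be the average signal in block $j$. Relative to the uniform law $\mathbb P_0$ on $\{\pm1\}^n$, the signals have density
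$$L_\pm=\prod_{j\le M}(1\pm y_j).$$

Given these signals, the state of the algorithm has the same law in both environments. We may therefore apply Lemma 6 conditionally to the last $T-n$ rounds, where $J=\delta R_+$. Either the conditional regret in the plus environment exceeds $c\sqrt n/4$, or $J\le c^2/4$ and the conditional regret in the minus environment is $\Omega(T/\sqrt n)$. Adding the two environments gives
$$R^{\rm gap}(T)=\Omega\Big(\mathbb E_0\min\big\{L_+\sqrt n,\ L_-T/\sqrt n\big\}\Big).\tag{8}$$

Let $\Lambda=\ln(L_+/L_-)$ and $I=\{|\Lambda-\ln(T/n)|\le1\}$. On $I$ the two terms in (8) are within a factor $e$ of each other. Their minimum is then at least
$$e^{-1}(L_+\sqrt n)^{1-\rho}(L_-T/\sqrt n)^\rho=e^{-1}\,T^\rho\,n^{1/2-\rho}\,L_+^{1-\rho}L_-^\rho.$$
Let $\mathcal Z=\mathbb E_0[L_+^{1-\rho}L_-^\rho]$, and let $\mathbb Q$ have density $L_+^{1-\rho}L_-^\rho/\mathcal Z$ with respect to $\mathbb P_0$. We obtain
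$$R^{\rm gap}(T)=\Omega\big(T^\rho\,n^{1/2-\rho}\,\mathcal Z\;\mathbb Q[I]\big).\tag{9}$$

**Evaluation of (9).** Put $\phi(y)=(1+y)^{1-\rho}(1-y)^\rho$ and $\chi(y)=\ln\frac{1+y}{1-y}$. Near zero,
$$\phi(y)=1+(1-2\rho)y-2\rho(1-\rho)y^2+O(|y|^3),\qquad\chi(y)=2y+O(|y|^3).$$
For $0\le i\le3$ the function $\phi\chi^i$ extends continuously by zero to $\pm1$. Its second-order expansion therefore has remainder $O(|y|^3)$ on all of $[-1,1]$.

Under $\mathbb P_0$, the variable $y_j$ has mean 0, variance $1/n_j$, and third absolute moment $O(n_j^{-3/2})$. Consequently
$$\mathbb E_0\phi(y_j)=1-\frac{2\rho(1-\rho)}{n_j}+O(n_j^{-3/2}).$$
Each of these factors is positive because $n_j\ge2$, and $\sum_jn_j^{-3/2}<\infty$. By (7) and the equation for $\rho$,
$$\mathcal Z=\Theta\big(n^{-c^2\rho(1-\rho)/2}\big)=\Theta\big(n^{\rho-1/2}\big).$$

Under $\mathbb Q$ the variables $\chi(y_j)$ are finite and independent, and their sum is $\Lambda$. Up to errors $O(n_j^{-3/2})$, they have mean $2(1-2\rho)/n_j$ and variance $4/n_j$. Their third absolute moments are $O(n_j^{-3/2})$. Hence
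$$\mathbb E_{\mathbb Q}\Lambda=v\ln n+O(1)=\ln(T/n)+O(1),\qquad{\rm Var}_{\mathbb Q}\,\Lambda=c^2\ln n+O(1).$$
The normal law with these parameters gives the interval in $I$ probability $\Theta((\ln n)^{-1/2})$. The Berry–Esseen error is $O((\ln n)^{-3/2})$. So $\mathbb Q[I]=\Omega(1/\sqrt{\ln T})$, and (9) completes the proof. ∎

### Known Horizon, Other Gaps

The next two upper bounds use a sequential test on a window $t_0<t\le n$, where $t_0\ge\tau$. Its parameters are a threshold $h$, non-increasing weights $\omega_t>0$, and non-decreasing scales $b_t>0$ with $\omega_tb_t\le1$.

On round $t$ the test probes with probability $\omega_tb_t$. It maintains the sum $S_t$ of $Y_s/b_s$ over its probes. It stops when $|S_t|\ge h$ or $t=n$. It then names arm 1 if $S_t\ge0$, and arm 2 otherwise.

**Lemma 7.** *For arbitrary losses, the probes of the test up to round $t\in(t_0,n]$ have expected regret at most $hb_t+1/2$ against either arm. Suppose also that (1) holds throughout the window and that*
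$$\omega_{t_0+1}t_0\le h/2,\qquad\sum_{t_0<t\le n}\omega_t\big(g(t)-g(t-1)\big)\ge2h.$$
*Then, with $V=\sum_{t_0<t\le n}\omega_t/b_t$, the test names the wrong arm with probability at most*
$$\exp\Big(-\frac{h^2}{8(V+h/b_{t_0+1})}\Big).$$

*Proof.* Before the stopping round $|S_s|<h$. By summation by parts, the signals collected up to round $t$ and before stopping have a sum of absolute value at most $2hb_t$. The last probe adds at most 1. The first claim follows from (2).

For the second claim, let $S_t$ continue to round $n$ without stopping. Its increments are independent with means $\omega_td_t$. Write $G_t=g(t)+e_t$, where $e_t\ge0$ and $e_{t_0}\le t_0$. As the weights do not increase,
$$\sum_{t_0<s\le t}\omega_s(e_s-e_{s-1})\ge-\omega_{t_0+1}t_0\ge-h/2.$$
Thus $\mathbb ES_t\ge-h/2$ for all $t$, and $\mathbb ES_n\ge3h/2$. An error requires $\mathbb ES_t-S_t\ge h/2$ for some $t$. The centred increments are at most $2/b_{t_0+1}$ in absolute value, and their variances sum to at most $V$. Bernstein's inequality gives the bound. ∎

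For the remaining lower bounds, choose $k$ with $(2k+1)(1-\alpha)>1$ and let
$$\bar\delta_t=2c\alpha\,(t+t_*)^{\alpha-1}.$$
Here the constant $t_*$ is large enough that $\sum_{t\ge1}(16k\bar\delta_t)^{2k+1}\le1/16$. Since $\sum_{s\le t}\bar\delta_s\sim2g(t)$, both shift environments satisfy (1) when $\tau\ge\tau_0$.

*Proof of Theorem 2.* Let $\alpha<1/2$. The upper bound is attained by LEAN$(T,\sqrt T)$. For the lower bound take $\delta_t=\max\{\bar\delta_t,T^{-1/2}\}$. Then (4) holds and $J\le\sum_t\delta_t^2=O(1)$. Lemma 6 gives $\max\{R_+,R_-\}=\Omega(\sqrt T)$.

Now let $\alpha>1/2$. Play arbitrarily for $\tau$ rounds, and then run the test with
$$t_0=\tau,\qquad\omega_t=b_t=1,\qquad n=\big\lceil(144c^{-2}\ln T)^{1/(2\alpha-1)}\big\rceil,\qquad h=g(n)/3.$$
By Lemma 7 it costs $O(n^\alpha)$ and errs with probability at most $1/T$. When it stops, run LEAN$(T,T)$ in favour of the named arm. This adds $O(1)$ to the regret.

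For the lower bound take $\delta_t=\bar\delta_t$ and let $R=\max\{R_+,R_-,1\}$. We may assume that $R\le T^{\alpha/2}$. Lemma 6 then forces $J=\Omega(\ln T)$. On the other hand, with $m=\lceil R^{1/\alpha}\rceil$,
$$J\le\sum_{t\le m}\bar\delta_t^{\,2}+\bar\delta_mR=O\big(R^{(2\alpha-1)/\alpha}\big).$$
Hence $R=\Omega\big((\ln T)^{\alpha/(2\alpha-1)}\big)$. ∎

### Unknown Horizon

*Proof of the lower bound in Theorem 3.* Suppose that $R^{\rm gap}(t)\le\epsilon f(t)$ for all large $t$. Take $\delta_t=\bar\delta_t$, and let $R_+(t)$ be the regret after $t$ rounds of the plus environment. Summation by parts gives
$$J=\bar\delta_TR_+(T)+\sum_{t<T}(\bar\delta_t-\bar\delta_{t+1})R_+(t).$$
Since $\bar\delta_t-\bar\delta_{t+1}=O(t^{\alpha-2})$, there is a constant $C$, independent of the algorithm and of $\epsilon$, such that
$$J\le\begin{cases}C\epsilon\ln T+O(1)&\text{if }\alpha>1/2,\\ C\epsilon\ln\ln T+O(1)&\text{if }\alpha=1/2.\end{cases}$$
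Here the $O(1)$ terms may depend on the algorithm.

Lemma 6 applies because $f(T)=o(T^\alpha)$. It yields $R_-=\Omega(T^{\alpha-C_kC\epsilon})$ in the first case and $R_-=\Omega\big(\sqrt T(\ln T)^{-C_kC\epsilon}\big)$ in the second. When $\epsilon$ is below a fixed positive constant, this contradicts $R_-\le\epsilon f(T)$. ∎

*Proof of the upper bound in Theorem 3.* The algorithm runs a sparse sequence of tests and places each at a random scale. No fixed horizon is then likely to fall just after an expensive test. Continuing a sequence with losses $(0,1)$ preserves (1), so we may assume that (1) holds for all $t\ge\tau$.

**The tests.** Fix $\theta\in(0,1/4]$, to be chosen below, and let
$$\kappa=\frac{\theta}{1-\alpha+\theta},\qquad L=\lceil4/\kappa\rceil.$$
For each $i\ge i_0$, independently draw a uniform integer $j\in(L^i/2,L^i]$. Test $i$ uses $n=2^j$, $t_0=\lfloor n^\kappa\rfloor$, and
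$$\omega_t=t^{-\alpha}(t/n)^{2\theta},\qquad b_t=\nu_i\,t^{1-\alpha}(t/n)^\theta,\qquad h=\frac c{10\theta}.$$
Let $c_1=(c/10)^2/(8(1+c/10))$. We take $\nu_i=1$ if $\alpha=1/2$, and $\nu_i=L^{i+1}/c_1$ otherwise.

The window of test $i$ lies in $(2^{L^{i-1}},2^{L^i}]$. The windows are therefore disjoint, and the tests are independent. The choice of $\kappa$ gives
$$b_{t_0+1}\ge\nu_i,\qquad\omega_{t_0+1}t_0\le(t_0/n)^\theta=o(1),\qquad V\le\frac1{\theta\nu_i}.$$
Moreover,
$$\sum_{t_0<t\le n}\omega_t\big(g(t)-g(t-1)\big)\ge(1-o(1))\frac{c\alpha}{2\theta}.$$
For a large enough constant $i_0$ we thus have $\nu_i\ge1$ and $\omega_tb_t\le1$, and the conditions of Lemma 7 hold. Test $i$ errs with probability at most $\exp(-c_1\nu_i/\theta)$.

**The favourite.** Divide time into epochs $(s,2s]$, where $s$ is a power of two. Let $i$ be the largest index with $2^{L^i}\le s$. Epochs for which no such $i\ge i_0$ exists contribute $O(1)$ regret however they are played. In the other epochs the favourite is chosen as follows.

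* If $\alpha>1/2$, take $\theta=1/4$ and favour the arm named by test $i$. It is wrong with probability at most $e^{-L^{i+1}}\le1/s$.
* If $\alpha=1/2$, take $\theta$ so small that $q=e^{-c_1/\theta}\le L^{-4}/4$. This is possible because $L=O(1/\theta)$. Favour the majority of tests $i_0,\dots,i$. At least half of them err with probability at most $(4q)^{(i-i_0+1)/2}=O(1/\ln^2s)$.

In both cases the favourite is wrong with probability $O(f(s)^2/s)$.

**The regret.** On the rounds of the epoch that are not probes, run LEAN$(s,s/f(s))$. The tests do not depend on its actions, so we may condition on them and apply Lemma 5. Every prefix of the epoch then has expected regret $O(f(s))$ on these rounds. The sum over epochs up to round $t$ is $O(f(t))$.

It remains to count the probes. A given $j$ is selected with probability $O(1/j)$. The product of this probability and $\nu_i$ is $O\big(f(2^j)/2^{j(1-\alpha)}\big)$, and $f(x)/x^{1-\alpha}$ is non-increasing. By Lemma 7, the expected cost attributable to $j$ up to round $t$ is
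$$O\big(f(2^j)\big)\ \text{ if }2^j\le t,\qquad O\big(f(t)\,(t/2^j)^\theta\big)\ \text{ if }2^j>t.$$
Both series sum to $O(f(t))$. ∎

### Keeping a Worst-Case Guarantee

*Proof of the lower bound in Theorem 4.* Let $\gamma=\max\{\alpha,\beta\}$ and $\delta=AT^{\gamma-1}$ for a large constant $A$. On the first $\lfloor T/2\rfloor$ rounds use the plus environment with shifts $\bar\delta_t$. On the remaining rounds use shifts $\pm\delta$, with $k$ such that $(2k+1)(1-\gamma)>1$. With the plus continuation the whole sequence satisfies (1).

Suppose that $R^{\rm gap}(T)\le1/\delta$. Apply Lemma 6 to the second part, treating the first part as internal randomness of the algorithm. We have $R_+\le1/\delta\le T\delta/8$ and $J\le1$.

With the minus continuation, the second part therefore contributes regret $\Omega(AT^\gamma)$ against arm 2, with a constant independent of $A$. The first part contributes at least $-O(T^\alpha)$. For large $A$ this contradicts $R^{\rm adv}(T)=O(T^\beta)$. ∎

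*Proof of the upper bounds in Theorem 4.*

**Case $\alpha=1/2$.** Use Algorithm 2 with $w=\min\{T/\sqrt\sigma,T^\beta\}$ in its last step. The bound in the proof of Theorem 1 increases by at most $28T^{1-\beta}$.

For arbitrary losses, (6) gives
$$c\,\Big|\sum_{s\le\sigma}Y_s\Big|\le\sqrt\sigma\,|X_\sigma|+\sum_{s<\sigma}\big(\sqrt{s+1}-\sqrt s\big)|X_s|=O(\sqrt T).$$
By (2) the probes cost $O(\sqrt T)$. Since $\sqrt T\le w\le T^\beta$, LEAN costs $O(T^\beta)$.

**Case $1/2<\alpha\le\beta$.** Use the test from Theorem 2, followed by LEAN$(T,T^\beta)$. Both guarantees follow from Lemmas 5 and 7.

**Case $\alpha>\beta$.** Let $B=T^{1-\alpha}\ln T$. Run steps 1–3 of LEAN from $x=0$ and $F=2B^2$, and keep a scale $s$, initially equal to $B$. Before each round apply two rules.

1. While $|x|\ge2s$ and $s<T$, double $s$ and set $F=2Bs$.
2. If $s\ge T$ or $F<Bs+3$, add $3T$ to $F$ and never apply either rule again.

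These rules keep $F\ge25$. By (3), each doubling raises $\Phi$ by at most $2B$. Rule 2 raises it by at most 3 if $s\ge T$, and by at most $\sqrt{3T}$ otherwise. Call the latter event $E$. By Lemma 5, on every loss sequence,
$$R(T)=O(B\ln T)+\sqrt{3T}\;\mathbb P[E].$$
Since $\alpha>1/2$, this is $O(\sqrt T)$. It remains to show that $\mathbb P[E]\le1/T$ under (1).

Before rule 2 is triggered, at most $Bs/3$ rounds are played at scale $s$. On each of them
$$\frac1{p(1-p)}=4+\frac{x^2}F\le\frac{8s}B.$$
Fix $s$ and consider the martingale $G_t-x_t$, stopped when the scale exceeds $s$ or rule 2 is triggered. Its increments are at most $9s/B$, and its conditional variances sum to at most $4s^2$.

If $E$ occurs at scale $s$ after round $t$, then $t\ge Bs/4\ge\tau$ and $|x_t|<2s$. Since $G_t\ge ct^\alpha\ge ctT^{\alpha-1}$,
$$G_t-x_t\ge s\Big(\frac c4\ln T-2\Big).$$
By Bernstein's inequality this has probability $e^{-\Omega(\ln^2T)}$. A union bound over the $O(\ln T)$ scales completes the proof. ∎

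## 5. Discussion

We have shown that the guarantee of Seldin and Slivkins for a linear gap cannot be extended to a gap $ct^\alpha$ with $\alpha<1$. For two arms and $\alpha>1/2$, polylogarithmic regret is still possible. It requires a known horizon, and it excludes every worst-case guarantee $O(T^\beta)$ with $\beta<1$. At $\alpha=1/2$ the constant in front of the gap determines the exponent of the minimax regret.

Several questions remain open. The bounds in Theorem 1 differ by a factor $\sqrt{\ln T}$. Our upper bounds are for two arms, and we do not know the critical exponent for three or more. Unlike EXP3++, our algorithms use the parameters of the gap. Finally, we have treated the unknown horizon and the worst-case guarantee separately, and have not determined the exact rate when both are required.
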